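# The Horizon Exponent of Dispersive Search: Lower Bounds and a Randomized Speedup for Bounded Soft Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dispersive forward tree search (DFT\*), due to Deshpande and How, plans for a flat system with $d$ outputs over $K$ time windows using $O(K^{d+1})$ rollouts, at a cost gap that is a small multiple of $K$. This paper studies how far the exponent $d+1$ can be lowered when a time-varying problem is known only through evaluations. On chains of integrators, every deterministic planner needs $\Omega(K^{d+1})$ evaluations, even without obstacles. So does every randomized planner once hard constraints are allowed. We then construct a randomized planner that meets the certificate of DFT\* in expectation with $K^{d+o(1)}$ evaluations and operations. It requires an additive cost with bounded Lipschitz terms, no hard constraint besides the input set, and a platform that can be steered faster than the reference trajectories. Integrator chains are such platforms, and on them the exponent $d$ is optimal. The planner rests on a shortest-path algorithm for lattices with arbitrary weights in $[0,1]$. The same algorithm aligns $d+1$ sequences of length $K$ under arbitrary scores in $[0,1]$, with expected additive error $o(K)$, in time $K^{d+o(1)}$. The results are asymptotic, and their constants are not practical.

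## 1 Introduction

This paper concerns the growth of planning effort with the horizon. Deshpande and How (2026) show that a forward tree of dispersive commands needs exponentially many nodes to cover the trajectories of a flat system. They also show that dominance pruning preserves near-optimality with $O(K^{d+1})$ nodes at a fixed resolution. That count is the volume of the reachable region of space-time. Their lower bound concerns coverage, and leaves open whether a planner that seeks one good trajectory must inspect the whole volume.

There is a natural reason to expect that it must. The cost may change completely between windows, and the best trajectory may bend at every time scale. Random windows suffice to estimate the cost of one trajectory. A search over exponentially many trajectories, however, can find one that looks good only on the sampled windows.

We show that this expectation is right for deterministic planners and for hard constraints, and wrong for randomized planners under bounded additive costs. The paper contributes the following.

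- **Lower bounds.** On integrator chains, the exponent $d+1$ is optimal for deterministic planners, and for randomized planners facing hard constraints. Without such constraints, randomized planners need $\Omega(K^d)$ evaluations (Theorem 5.1).
- **A planner with exponent $d$.** Suppose that the cost is additive with bounded Lipschitz terms, that there are no predicates, and that the platform can be steered faster than its references. Then $K^{d+o(1)}$ evaluations and operations attain the gap of the unpruned dispersive tree, up to an expected excess $o(K)$ (Theorem 6.3). This is the main result.
- **Lattice search.** The underlying algorithm accepts arbitrary weights in $[0,1]$ in every fixed dimension (Theorem 6.2). For two sequences, it gives an additive approximation of weighted alignment in almost-linear time (Corollary 6.4).

Section 2 discusses earlier work. Sections 3 and 4 collect the tools and reduce planning to a lattice problem. Section 5 gives the lower bounds and the value recursion behind the planner, and Section 6 gives the algorithm. The proofs are in the Appendix.

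## 2 Related Work

Table 1 places the results against the guarantee of DFT\*.

**Table 1.** Worst-case evaluations on the integrator chains of Example 4.1, at a sufficiently fine fixed resolution. The target is a feasible trajectory with gap below $K/8$. A randomized planner must meet it in expectation without predicates, and with probability above $1/2$ with predicates of margin $1/4$.

| Planner | Predicates | Upper bound | Lower bound (this work) |
|---|---|---|---|
| Deterministic | with or without | $O(K^{d+1})$, DFT\* | $\Omega(K^{d+1})$ |
| Randomized | with | $O(K^{d+1})$, DFT\* | $\Omega(K^{d+1})$ |
| Randomized | without | $K^{d+o(1)}$, **this work** | $\Omega(K^d)$ |

### 2.1 Finite-Sample Planning

Grid search with provable near-optimality goes back to Donald et al. (1993). Janson et al. (2018) show that deterministic sampling retains the guarantees of probabilistic roadmaps. Our results give a planning problem in which determinism has a polynomial price. Rust (1997) obtains a speedup from randomization for Markov decision problems with regular transition densities, which deterministic dynamics lack.

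### 2.2 Shortest Paths in Alignment Grids

The closest algorithmic work is that of Mao and Rubinstein (2026), who approximate edit distance and longest common subsequence in time $n^2/2^{\log^{\Omega(1)}n}$. Their additive algorithm works on a weighted planar grid. We take from them the recursion over time intervals with rounded endpoints, and the observation that a path of bounded speed is nearly straight at most scales. They straighten the path and subsample at a sparse set of scales, since each straightening loses accuracy. Our recursion recovers this loss, so it can subsample at every scale.

OpenAI (2026) gives an almost-linear approximation scheme for edit distance. That theorem is multiplicative and concerns explicitly stored strings under unit costs. Ours is additive and allows arbitrary weights in any fixed dimension. Neither statement contains the other, and we make no claim about overlap in method.

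Two older ideas also inform the construction. Andoni et al. (2010) sample a recursion tree at varying precisions. Saks and Seshadhri (2017) use crude recursive estimates to guide finer ones.

### 2.3 Online Learning and Multilevel Sampling

We use the optimistic exponential weights of Steinhardt and Liang (2014) and the multilevel Monte Carlo method of Giles (2008). Recursive multilevel estimators also appear in stochastic planning, for example in arXiv:2612.32437. The step specific to our construction is to run the learner across successive approximations of one value function, with the nearly straight paths as its experts.

## 3 Preliminaries

Throughout, $|\cdot|$ is the maximum norm, $y_+=\max(y,0)$, and
$$\Phi(n)=\exp\Big(\frac{\log n\,\log\log\log n}{\log\log n}\Big)=n^{o(1)} .$$

### 3.1 Dispersive Tracking

We adopt the setting and standing assumptions of Deshpande and How (2026). The system has a compact input set $U$ and a flat output $z\in\mathbb R^d$ of orders $r_1,\dots,r_d$. A state is determined by its *jet* $(z_i^{(k)})_{i\le d,\,0\le k<r_i}$. The distance between two trajectories is the supremum distance between their jets.

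A *reference* is a trajectory on $[0,K]$ from $x_{\rm init}$ whose input stays $\varepsilon$-interior to $U$ and which satisfies $|z_i^{(k)}|\le M$ for $1\le k\le r_i$. We assume that references exist.

Let $L_\Psi$ be the Lipschitz constant of the input map and $C_B\ge1$ the interpolation constant of that paper. We assume $0<\varepsilon\le L_\Psi M$ and fix a finite command set $\mathcal A$ with dispersion $\delta\le\varepsilon/(2L_\Psi C_B)$. This means that, from every state, each trajectory of unit duration with $\varepsilon/2$-interior input and derivative bound $M+\varepsilon/(2L_\Psi)$ is within $\delta$ of the admissible rollout of some command. Put
$$E=(C_B+1)\delta\le M .$$

**Lemma 3.1 (Tracking; Deshpande and How).** *Let $t$ and $H$ be nonnegative integers with $t+H\le K$. Suppose that the jet of a state $x$ is within $\delta$ of the jet of a reference at time $t$. Then some sequence of $H$ commands from $x$ gives an admissible trajectory within $E$ of the reference on $[t,t+H]$.*

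This is the induction that proves their Eroded Coverage theorem, started at time $t$. Their Margin Correction lemma gives a corrector that stays within $C_B\delta$ of the reference and rejoins it after one window. Some command stays within $\delta$ of that corrector, and the step repeats.

### 3.2 Regret and Moment Bounds

The next lemma specializes the bound of Steinhardt and Liang (2014). Its regret term is small and does not grow with the number of rounds.

**Lemma 3.2 (Regret among close monotone experts).** *Let $X$ be finite, $a^\circ\in X$, $0<\theta\le1/64$ and $\eta=\theta^{-1/2}$. For $a\in X$, let $f_a:\{0,\dots,T\}\to[0,1]$ be nonincreasing, with $|f_a-f_{a^\circ}|\le2\theta$. Put $\phi_a=f_a-f_{a^\circ}$ and $\Delta_a(\tau)=\phi_a(\tau)-\phi_a(\tau-1)$. For $1\le\tau\le T$, define a probability vector by*
$$\mu_\tau(a)\ \propto\ \exp\Big(-\eta\phi_a(\tau-1)-\sum_{1\le\tau'<\tau}\big[\eta\phi_a(\tau')+\eta^2\Delta_a(\tau')^2\big]\Big).\tag{1}$$
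*Then, for every $a^*\in X$,*
$$\sum_{\tau=1}^T\sum_{a\in X}\mu_\tau(a)f_a(\tau)\le\sum_{\tau=1}^Tf_{a^*}(\tau)+\sqrt\theta\,(\ln|X|+8).$$

We also use two standard facts about the norm $\|V\|_q=(\mathbb E|V|^q)^{1/q}$ for $q\ge2$. For at most $2^q$ random variables,
$$\big\|\max_i|V_i|\big\|_q\le2\max_i\|V_i\|_q .\tag{2}$$
For the mean $\bar V$ of $N$ independent copies of $V$, symmetrization and the inequalities of Khintchine and Minkowski give
$$\|\bar V-\mathbb EV\|_q\le2\sqrt{q/N}\,\|V\|_q .\tag{3}$$

## 4 Problem Formulation

We seek an admissible trajectory $\pi$ from $x_{\rm init}$ that minimizes
$$J(\pi)=\sum_{k=0}^{K-1}\ell_k\big(\pi|_{[k,k+1]}\big),\qquad 0\le\ell_k\le1,\tag{4}$$
where each $\ell_k$ is $L$-Lipschitz. Different windows may have unrelated costs. A problem *with predicates* also requires $g_k(\pi|_{[k,k+1]})\ge0$ for all $k$, where each $g_k$ is 1-Lipschitz. The benchmark $J^*$ is the infimum of $J$ over references. With predicates, the references must also satisfy $g_k\ge\gamma$ for all $k$, for a margin $\gamma>0$. The *gap* of $\pi$ is $J(\pi)-J^*$.

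A planner knows the dynamics and learns the problem through *queries*. A query names $k$ and an admissible trajectory on $[k,k+1]$, starting from any state, and receives the values of $\ell_k$ and $g_k$. We charge one operation for a query, for applying a command, and for selecting a state in a given cell of jet space. We also charge one for a uniform random choice and for real arithmetic, including floors and exponentials. Constants may depend on the platform, $M$, $\varepsilon$ and $\mathcal A$, but not on $K$ or the instance.

DFT\* makes one query per rollout. Suppose that its command inputs are bounded by $2M$, that its pruning radius $s$ satisfies $\delta+s\le\varepsilon/(2L_\Psi C_B)$, and that $\gamma\ge(C_B+1)(\delta+s)$. If a reference with margin $\gamma$ exists, the Sparse Tree Optimality theorem of Deshpande and How gives a feasible trajectory with
$$J\le J^*+LK(C_B+1)(\delta+s)\tag{5}$$
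after $O(K^{d+1})$ queries, for fixed $s$.

### 4.1 Assumptions

Call a state *moderate* if the derivative entries of its jet are bounded by $2M$. The randomized planner needs a norm $\|\cdot\|$ on $\mathbb R^d$ and constants $\kappa\in(0,1)$ and $N_0\ge1$ with two properties.

(i) **Speed margin:** Every reference satisfies $\|z(k+1)-z(k)\|\le1-\kappa$.

(ii) **Steering:** Any two moderate states with outputs $z,z'$ are joined by an admissible trajectory of each integer duration $N\ge N_0+\|z'-z\|$. It can be computed in $O(N)$ operations.

**Example 4.1 (Standard chain).** Let $z_i^{(r_i)}=u_i$, with arbitrary orders $r_i\ge1$. Take $U=[-1,1]^d$, $x_{\rm init}=0$, $M=L=1$ and $\varepsilon=1/2$. The Dispersion Realization theorem of Deshpande and How supplies command sets of arbitrarily small dispersion. Assumptions (i) and (ii) hold, as verified in Appendix A.2.

### 4.2 Lattice Reformulation

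For a large integer $n$, set
$$m=\lceil(\log_2n)^{1/25}\rceil,\qquad Q=m^{28},\qquad\Lambda_j=(m^j/Q)\,\mathbb Z^d .$$
Write $\lfloor\cdot\rfloor_j$ for coordinatewise rounding down to $\Lambda_j$. This rounding preserves any bound $|p-p'|\le r$ in which $r$ is a multiple of $m^j/Q$.

**Definition 4.2 (Lattice problem).** A *step* is a pair $p,p'\in\Lambda_0$ with $|p'-p|\le1$. At each time $0\le k<n$, it has an unknown cost $c_k(p,p')\in[0,1]$. A *broken walk* $w$ is a sequence of $n$ steps $(p_k,p_k')$. With $p'_{-1}=0$, its cost is
$$c(w)=\sum_{k=0}^{n-1}\big(c_k(p_k,p_k')+|p_k-p_{k-1}'|\big).$$
It is a *walk* if every jump $|p_k-p'_{k-1}|$ is zero. The least cost of a walk is $\mathrm{OPT}$.

In the reduction, a step stands for a short dispersive tree, and a jump is repaired by steering.

**Proposition 4.3 (Reduction).** *Consider (4) without predicates, under (i) and (ii), with $K$ large. Let $H=\lceil\sqrt{\log K}\rceil$ and $n=\lfloor K/H\rfloor$. There are a constant $\Gamma$ and a lattice problem with $n$ steps such that:*

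1. *Each step cost is computable with $e^{O(H)}$ queries and operations.*
2. *$\Gamma H\cdot\mathrm{OPT}\le J^*+LKE$.*
3. *Any broken walk $w$ can be converted, in $Ke^{O(H)}$ operations, into an admissible trajectory from $x_{\rm init}$ with $J\le\Gamma H\,c(w)+\Gamma n+H$.*

## 5 The Horizon Exponent: Lower Bounds and Tiered Values

### 5.1 Overview of Results

The lower bounds use $\Theta(K^d)$ sites at which the system can park for half of the horizon. They follow standard adversary and averaging arguments.

For the upper bound, we split time recursively into $m$ parts, over $D\approx\log_mn$ levels. The value of an interval is a minimum, over shapes of the path, of an average over the parts. An average can be sampled cheaply, but selecting the shape appears to require every part.

We therefore compute $T$ successive approximations, called *tiers*. Each tier chooses its shapes from the earlier tiers alone. It then depends on the same tier one level down only through an average. The recursion visits every part only when it drops a tier, so it is cheap when $T$ is much smaller than $D$.

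Reusing the best shape of the previous tier loses one tier per level, which would require $T\ge D$. At most levels, however, the optimal path is nearly straight, and nearly straight shapes have nearly equal values. Lemma 3.2 then reduces the loss to a small fraction of a tier. About $D^{24/25}$ tiers suffice.

### 5.2 The Necessary Number of Queries

A planner has *budget* $N$ if it never makes more than $N$ queries.

**Theorem 5.1 (Query lower bounds).** *For each standard chain there is $c>0$ such that the following hold for all large $K$.*

1. *A deterministic planner with budget $cK^{d+1}$ has gap at least $K/8$ on some instance without predicates.*
2. *A randomized planner with budget $cK^d$ has expected gap at least $K/8$ on some instance without predicates.*
3. *A randomized planner with budget $cK^{d+1}$ returns a feasible trajectory with probability at most $1/2$ on some instance with predicates that has a reference of margin $1/4$.*

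### 5.3 Tiered Values

Set
$$D=\lceil\log_mn\rceil\le m^{25},\qquad T=m^{24},\qquad\theta=m^{-10},\qquad\eta=m^5 .$$
Pad the lattice problem to $m^D\le mn$ steps with zero costs. This preserves $\mathrm{OPT}$, and removing the padding from a broken walk cannot raise its cost.

An interval of *level* $j$ is $[t,t+m^j]\subseteq[0,m^D]$, where $t$ is a multiple of $m^j$. For $j\ge1$ it has $m$ *children* $I_1,\dots,I_m$ of level $j-1$.

**Definition 5.2 (Chords and refinements).** A *chord* over a level-$j$ interval $I$ is a triple $\sigma=(I;p,p')$ with $p,p'\in\Lambda_j$ and $|p'-p|\le m^j$. Two chords over $I$ are at distance
$$\rho(\sigma,\tilde\sigma)=\big(|p-\tilde p|+|p'-\tilde p'|\big)/m^j .$$
For $j\ge1$, a *refinement* of $\sigma$ is a sequence $a=(a_0,\dots,a_m)$ in $\Lambda_j$ from $p$ to $p'$ with $|a_i-a_{i-1}|\le m^{j-1}$. It defines the child chords $\sigma_i(a)=(I_i;a_{i-1},a_i)$. The *straight* refinement is
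$$a_i^\circ=\lfloor p+(i/m)(p'-p)\rfloor_j .$$
A refinement is *nearly straight* if $|a_i-a^\circ_i|\le\theta m^{j-1}$ for all $i$. The nearly straight refinements form the set $X(\sigma)$.

For large $n$, a chord has at most $(2Q+1)^{dm}\le e^{m^2}$ refinements.

**Definition 5.3 (Tiered values).** Set $Y(\sigma,0)=1$ for every chord, and let $1\le\tau\le T$. At level 0, let $Z(\sigma,\tau)$ be the cost of the step $\sigma$. At higher levels, put
$$f_a(\tau)=\frac1m\sum_{i=1}^mY(\sigma_i(a),\tau),\qquad f_a(0)=1,$$
and define $\mu_\tau$ on $X(\sigma)$ by (1). Then set
$$Z(\sigma,\tau)=\min\Big\{\sum_{a\in X(\sigma)}\mu_\tau(a)f_a(\tau),\ \ \min_af_a(\tau-1)\Big\},\tag{6}$$
where the inner minimum is over all refinements of $\sigma$. At every level, set
$$Y(\sigma,\tau)=\min_{\tilde\sigma}\big\{Z(\tilde\sigma,\tau)+\rho(\sigma,\tilde\sigma)\big\}.\tag{7}$$

These values are deterministic. Randomness enters only in their evaluation.

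**Lemma 5.4 (Structure).** *The values $Y$ and $Z$ lie in $[0,1]$. The value $Y(\sigma,\tau)$ is 1-Lipschitz in $\sigma$ and nonincreasing in $\tau$. Above level 0, $Z(\sigma,\tau)\ge\min_af_a(\tau)$.*

In particular, the minimum in (7) can be restricted to $\rho\le1$.

Let a walk visit $P_0,\dots,P_{m^D}$. For a level-$j$ interval $I$, round its positions by $\lfloor\cdot\rfloor_j$. The rounded positions at the ends of $I$ give a chord $\sigma_I$. For $j\ge1$, those at the ends of the children give a refinement $a_I$ of $\sigma_I$. The next lemma is an $L^2$ form of the observation of Mao and Rubinstein (2026).

**Lemma 5.5 (Few bends).** *Let $\beta_j$ be the fraction of level-$j$ intervals $I$ for which $a_I$ is not nearly straight. Then $\sum_{j=1}^D\beta_j\le4d\,m^{22}$.*

**Theorem 5.6 (Tiered optimality).** *Some chord $\sigma^*$ over $[0,m^D]$ starts at $0$ and satisfies*
$$Y(\sigma^*,T)\le\mathrm{OPT}/m^D+O(m^{-2}).$$

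## 6 Tiered Search: Algorithm and Guarantees

### 6.1 Estimating the Tiers

Put
$$q=\big\lceil\log_2\big(Tm(4Q+1)^{2d}\big)\big\rceil,\qquad h_1=\lceil\log_2(144\eta^2T)\rceil,\qquad h_*=\lceil\log_2Q\rceil .$$
All three are $O(\log\log n)$.

Algorithm 1 returns a table $\widehat Y$ indexed by the chords over $I$. All entries share the same random choices, and distinct calls use independent choices. Only the entries that the caller needs are computed.

> **Algorithm 1.** $\mathrm{Estimate}(I,\tau,h)$
>
> 1. If $\tau=0$ or $h=0$, return the constant table 1. Otherwise, if $I$ has level 0, return $Y(\cdot,\tau)$ exactly.
> 2. Call $\mathrm{Estimate}(I_i,\tau',h+h_1)$ for every child $I_i$ and every $0\le\tau'<\tau$. Use these tables in place of $Y$ to compute $\widehat\mu_\tau$ and $\widehat f_a(\tau-1)$.
> 3. Let $h'=h+7$. For each $l=1,\dots,h'$, draw $q\,8^{h'-l}$ independent samples as follows. Choose $i\in\{1,\dots,m\}$ uniformly. Obtain $A=\mathrm{Estimate}(I_i,\tau,l)$ and $A'=\mathrm{Estimate}(I_i,\tau,l-1)$. For each chord $\sigma$, record
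> $$\sum_{a\in X(\sigma)}\widehat\mu_\tau(a)\big[A(\sigma_i(a))-A'(\sigma_i(a))\big].$$
> Let $\widehat F(\sigma)$ be 1 plus the sum of the $h'$ sample means.
> 4. Set $\widehat Z(\sigma)=\big(\min\{\widehat F(\sigma),\min_a\widehat f_a(\tau-1)\}\big)_+$. Return the table given by (7) with $\widehat Z$ in place of $Z$.

**Proposition 6.1 (Estimation).** *Let $I$ have level $j$. Every entry returned by Algorithm 1 satisfies*
$$\|\widehat Y(\sigma)-Y(\sigma,\tau)\|_q\le2^{-h}.$$
*For $h\le h_*$, the entries for all chords starting in a given cube of side $O(m^{j+1})$ take $m^{jd}\,\Phi(n)^{O(1)}$ cost evaluations and operations.*

### 6.2 Recovering a Trajectory

Algorithm 2 fixes the path from coarse levels to fine ones. Each choice confines the later estimates to a smaller region.

> **Algorithm 2.** Tiered search
>
> Call $\mathrm{Estimate}([0,m^D],T,h_*)$. Among the chords starting at 0, select one of least estimated value and expand it. A chord $\sigma$ is expanded as follows.
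>
> 1. At level 0, output a step $\tilde\sigma$ attaining the minimum in (7) for tier $T$.
> 2. At higher levels, call $\mathrm{Estimate}(I_i,T,h_*)$ for each child. Select a chord $\tilde\sigma$ with $\rho(\sigma,\tilde\sigma)\le1$ and a refinement $a$ of $\tilde\sigma$ that minimize $\rho(\sigma,\tilde\sigma)+\widehat f_a(T)$. Expand its $m$ child chords in order.

**Theorem 6.2 (Lattice search).** *For fixed $d\ge1$ and large $n$, Algorithm 2 uses $n^d\,\Phi(n)^{O(1)}$ cost evaluations and operations on every run. It returns a broken walk $w$ with*
$$\mathbb E\,\big(c(w)-\mathrm{OPT}\big)_+=O\big(n/(\log n)^{1/25}\big).$$

Together with Proposition 4.3, this gives the main result.

**Theorem 6.3 (Randomized optimality).** *Consider a flat system and command set as in Section 3.1, satisfying (i) and (ii). For large $K$, there is a randomized planner with the following guarantee for every cost (4) without predicates. It uses $K^d\,\Phi(K)^{O(1)}=K^{d+o(1)}$ queries and operations on every run. It returns an admissible trajectory $\pi$ from $x_{\rm init}$ with*
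$$\mathbb E\,\big(J(\pi)-J^*-LK(C_B+1)\delta\big)_+=O\big(K/(\log K)^{1/25}\big).$$

For fixed $L,s>0$ and large $K$, this planner therefore meets (5) in expectation. On a standard chain with $(C_B+1)(\delta+s)<1/8$, Theorem 5.1 shows that every exponent in Table 1 is exact.

### 6.3 Weighted Alignment

An *alignment* is a sequence of points of $\{1,\dots,K\}^{d+1}$ that increases strictly in every coordinate. Its score is the sum of the scores of its points. The longest common subsequence of $d+1$ strings is a special case.

**Corollary 6.4 (Alignment).** *Fix $d\ge1$, and let an oracle give each point an arbitrary score in $[0,1]$. A randomized algorithm using $K^{d+o(1)}$ operations returns an alignment whose expected score is within $O(K/(\log K)^{1/25})$ of the maximum.*

## 7 Conclusion

The horizon exponent $d+1$ of DFT\* cannot be improved on the problem class for which it was proved. It also cannot be improved by a deterministic planner on bounded additive costs without predicates. On that subclass, under assumptions (i) and (ii), randomization lowers it to $d$, which is optimal on integrator chains.

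The planner is an asymptotic construction and gains nothing at practical horizons. Unlike DFT\*, it uses steering and queries windows out of temporal order. We have not settled the exponent for unbounded Lipschitz costs, for platforms without assumptions (i) and (ii), or for an excess cost $K^{1-c}$ with fixed $c>0$.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.2 (Regret)

Let $w_\tau(a)=\exp\big(-\sum_{1\le\tau'<\tau}[\eta\phi_a(\tau')+\eta^2\Delta_a(\tau')^2]\big)$, and put
$$W_\tau=\sum_aw_\tau(a),\qquad W'_\tau=\sum_aw_\tau(a)e^{-\eta\phi_a(\tau-1)} .$$
Write $\langle\cdot\rangle$ for the mean under $\mu_\tau$. We have $|\eta\Delta_a|\le4\sqrt\theta\le1/2$, and $e^{-u-u^2}\le1-u$ for $|u|\le1/2$. Hence
$$W_{\tau+1}=W'_\tau\big\langle e^{-\eta\Delta(\tau)-\eta^2\Delta(\tau)^2}\big\rangle\le W'_\tau\,e^{-\eta\langle\Delta(\tau)\rangle}.$$
Jensen's inequality gives
$$W_\tau=W'_\tau\big\langle e^{\eta\phi(\tau-1)}\big\rangle\ge W'_\tau\,e^{\eta\langle\phi(\tau-1)\rangle}.$$
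Thus $W_{\tau+1}\le W_\tau e^{-\eta\langle\phi(\tau)\rangle}$. Since $W_1=|X|$ and $W_{T+1}\ge w_{T+1}(a^*)$,
$$\sum_{\tau=1}^T\big(\langle\phi(\tau)\rangle-\phi_{a^*}(\tau)\big)\le\frac{\ln|X|}\eta+\eta\sum_{\tau=1}^T\Delta_{a^*}(\tau)^2 .$$
Monotonicity of $f_{a^*}$ and $f_{a^\circ}$ gives $\sum_\tau|\Delta_{a^*}(\tau)|\le2$. The last sum is therefore at most $8\theta$. The terms $f_{a^\circ}(\tau)$ cancel on the left, which proves the claim. ∎

### A.2 Verification of Example 4.1 (Standard Chain)

Take $\|y\|=\max_i|y_i|/b_i$, where $b_i=1$ if $r_i=1$ and $b_i=2$ otherwise. References satisfy $|\dot z_i|\le b_i/2$, so (i) holds with $\kappa=1/2$.

For (ii), a coordinate with $r_i=1$ uses the constant input $(z_i'-z_i)/N$, which lies in $[-1,1]$. For $r_i\ge2$, use the Hermite polynomial of degree at most $2r_i-1$ that matches both jets on $[0,N]$. Subtract $z_i$ and rescale time to $[0,1]$. The interpolation data are then bounded by $2N^{r_i-1}$, so the derivative of order $r_i$ is $O(N^{r_i-1})$. In the original time scale the input is $O(1/N)$. It is admissible once $N_0$ is large enough. ∎

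### A.3 Proof of Proposition 4.3 (Reduction)

Shift the output so that it starts at 0. A lattice point $p$ represents the output $MHp$. For large $K$ we have $H\le Q$. Select one state, called a *root*, in each cell of the $\delta$-grid in jet space that contains a state. Put $C_1=2\max_{|y|\le M}\|y\|$.

A *candidate* for a step $(p,p')$ at time $b$ is an admissible trajectory on $[bH,(b+1)H]$, generated by $H$ commands from a root, with three properties:

- Its initial and final outputs are within $2M$ of $MHp$ and $MHp'$, respectively.
- Its states at integer times are moderate.
- At integer times $t$, it satisfies $\|z(t)-z(bH)\|\le(1-\kappa)(t-bH)+C_1$.

Let $c_b(p,p')$ be the least cost of a candidate, divided by $\Gamma H$. The constant $\Gamma\ge1$ is fixed below. If there is no candidate, call the step *empty* and set its cost to 1.

*Part 1.* Only $O(1)$ roots can start a candidate for a given step. Enumerating their command sequences takes $O(H|\mathcal A|^H)$ operations.

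*Part 2.* Take a reference $\pi^*$ with output $z^*$. The points $P_b=\lfloor z^*(bH)/(MH)\rfloor_0$ form a walk, and $|MHP_b-z^*(bH)|\le M$. Apply Lemma 3.1 from the root whose cell contains the state of $\pi^*$ at time $bH$. Since $E\le M$ and (i) holds, the resulting trajectory is a candidate for $(P_b,P_{b+1})$. Its cost exceeds that of $\pi^*$ on the same windows by at most $HLE$. Summing over $b$ gives $\Gamma H\cdot\mathrm{OPT}\le J(\pi^*)+LKE$. Now take the infimum over references.

*Part 3.* Let $u_b=|p_b-p'_{b-1}|$, and let $o_b\in\{0,1\}$ indicate that step $b$ is empty. Select a cheapest candidate for each nonempty step. Call an integer $t\in[bH,(b+1)H)$ *usable* if step $b$ is nonempty, and write $z_b(t)$ for the output of its candidate.

We build the trajectory in phases. A phase starts at a time $b_0H$, in a moderate state whose output $z$ is within $2M$ of $MHp'_{b_0-1}$. The initial state qualifies with $b_0=0$. Apply the triangle inequality along the intervening steps and jumps. For each usable $t$ in a step $b\ge b_0$, it gives
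$$\|z_b(t)-z\|\le(1-\kappa)(t-b_0H)+C_2\sum_{i=b_0}^b(1+Hu_i+Ho_i),\tag{8}$$
with a constant $C_2$.

Take the first usable $t$ with $t-b_0H\ge N_0+\|z_b(t)-z\|$. Steer to the candidate's state at time $t$ by (ii), and follow the candidate to its end. If steps remain, start the next phase with step $b+1$. If no such $t$ exists, put $t=nH$ and $b=n-1$, and apply any admissible control. Any admissible control also serves on $[nH,K]$.

The phase spends $t-b_0H$ windows off the candidates. If no usable time lies in $[b_0H,t)$, this number is at most $H\sum_{i=b_0}^bo_i$. Otherwise, let $t'$ be the last such time. Then $t-t'\le1+H\sum_{i=b_0}^bo_i$. Since $t'$ failed the test, (8) gives
$$\kappa(t'-b_0H)<N_0+C_2\sum_{i=b_0}^b(1+Hu_i+Ho_i).$$
In both cases,
$$t-b_0H\le\Gamma\sum_{i=b_0}^b(1+Hu_i+Ho_i),\qquad\Gamma:=1+(N_0+C_2)/\kappa .$$

Different phases involve disjoint sets of steps, and window costs lie in $[0,1]$. Therefore
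$$J\le\sum_{b:\,o_b=0}\Gamma Hc_b(p_b,p_b')+\Gamma\sum_b(1+Hu_b+Ho_b)+H=\Gamma H\,c(w)+\Gamma n+H .$$
Selecting the candidates takes $ne^{O(H)}$ operations, and the rest takes $O(K)$. ∎

### A.4 Proof of Theorem 5.1 (Query Lower Bounds)

Let $K_0=\lfloor K/2\rfloor$. Call the $B=K-K_0\ge K/2$ windows with $k\ge K_0$ *late*. Fix a smooth function $\psi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For a small constant $\beta>0$, every $p\in\mathbb Z^d$ with $|p|\le\beta K$ gives a reference $z(t)=p\,\psi(t/K_0)$. Indeed, its derivatives of orders $1,\dots,\max_ir_i$ are $O(\beta)$. This reference rests at $p$ during the late windows.

Call these $W=\Theta(K^d)$ points *sites*. A *slot* is a pair $(k,p)$ of a late window and a site. A trajectory on window $k$ *touches* $(k,p)$ if $|z(k)-p|<1/2$. It touches at most one slot. For a set $F$ of slots, define
$$\ell_k^F=1-\sum_{p:\,(k,p)\in F}\big(\tfrac12-|z(k)-p|\big)_+ .$$
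At most one term of the sum is positive at any point, so these costs are 1-Lipschitz and lie in $[1/2,1]$. Let $N$ be the budget.

*Part 1.* Run the planner with $F=\emptyset$. Then let $F$ consist of the slots touched neither by its queries nor by its output. The run on this instance is identical, and its output costs $K$.

We have $|F|\ge WB-N-B$. If $N\le WB/4$ and $W\ge4$, some site has at least $B/2$ slots in $F$. Parking there costs at most $K-B/4\le K-K/8$.

*Part 2.* Let $F$ consist of all slots of a uniformly random site $p$. Then $J^*=K-B/2$. Fix the planner's random choices and consider its run with $F=\emptyset$. Its queries touch a slot of $p$ with probability at most $N/W$. If they do not, the two runs coincide.

The output of the run with $F=\emptyset$ saves at most $B/(2W)$ on average over $p$, and no trajectory saves more than $B/2$. Hence
$$\mathbb E(K-J)\le\frac{(N+1)B}{2W}.$$
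If $N+1\le W/2$, the expected gap is at least $B/4\ge K/8$. Averaging over the random choices shows that this holds for some fixed $p$.

*Part 3.* Take zero costs, and declare each slot open or closed. Set $g_k=1/4$ on the early windows. On the late windows, set
$$g_k=\max\Big\{-\tfrac14,\ \ \tfrac14-\min_{p:\,(k,p)\text{ open}}\ \sup_{t\in[k,k+1]}|z(t)-p|\Big\},$$
where an empty minimum is $+\infty$. This predicate is 1-Lipschitz. The answer to a query depends only on the status of the slot it touches.

A feasible trajectory stays within $1/4$ of an open site on each late window. By continuity, it is the same site throughout. Conversely, parking at a site whose slots are all open has margin $1/4$.

Close one uniformly random slot at each site, independently. Then reopen the closed slot of a uniformly random site $p^*$. Fix the planner's random choices, and consider its run on the instance before the reopening.

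Condition on the closed slots of all sites but one. The order in which the planner touches the slots of the remaining site is then fixed until it finds the closed one. It therefore finds that slot within its first $B/4$ queries at the site with probability at most $1/4$. At most $4N/B$ sites receive more than $B/4$ queries. The expected number of closed slots found is thus at most $W/4+4N/B$.

If this run does not find the closed slot of $p^*$, reopening that slot does not change the run. Its output is feasible for at most one value of $p^*$. The success probability is therefore at most
$$\frac14+\frac{4N}{WB}+\frac1W .$$
This is at most $1/2$ when $N\le WB/32$ and $W\ge8$. Averaging again gives a fixed instance. ∎

### A.5 Proof of Lemma 5.4 (Structure)

We use induction on the level. The bound $Z\in[0,1]$ follows from the definition, and (7) gives $0\le Y\le Z$. The Lipschitz property follows from (7) and the triangle inequality.

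At level 0, $Z$ is constant in $\tau$. At higher levels, each $f_a$ is nonincreasing by induction. Both terms of (6) are therefore at least $\min_af_a(\tau)$, and
$$Z(\sigma,\tau+1)\le\min_af_a(\tau)\le Z(\sigma,\tau).$$
Formula (7) preserves monotonicity, and $Y(\sigma,1)\le1=Y(\sigma,0)$. ∎

### A.6 Proof of Lemma 5.5 (Few Bends)

Let $v_I$ be the mean velocity of the walk on $I$, and let $|\cdot|_2$ be the Euclidean norm. Since $v_I$ is the mean of the $v_{I_i}$,
$$\nu_I^2:=\frac1m\sum_i|v_{I_i}-v_I|_2^2=\frac1m\sum_i|v_{I_i}|_2^2-|v_I|_2^2 .$$
Average this identity over each level and sum over the levels. The sum telescopes and is at most $d$.

Let $I$ have level $j$. At the ends of its children, the walk differs from its linear interpolation over $I$ by at most $m^{j-1}\sum_i|v_{I_i}-v_I|\le m^j\nu_I$. Including the rounding errors,
$$|(a_I)_i-a_i^\circ|\le m^j\nu_I+3m^j/Q .$$
Since $3m/Q\le\theta/2$, the refinement $a_I$ is nearly straight whenever $\nu_I\le\theta/(2m)$. Markov's inequality gives $\sum_j\beta_j\le d\,(2m/\theta)^2=4d\,m^{22}$. ∎

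### A.7 Proof of Theorem 5.6 (Tiered Optimality)

Take an optimal walk, and define $S(I)=\sum_{\tau=1}^TY(\sigma_I,\tau)$. Let $I$ have level $j\ge1$.

By Lemma 5.4, each $f_a$ is nonincreasing, and $|f_a-f_{a^\circ}|\le2\theta$ on $X(\sigma_I)$. If $a_I$ is nearly straight, the first term of (6) and Lemma 3.2 give
$$S(I)\le\sum_{\tau=1}^Tf_{a_I}(\tau)+m^{-5}(m^2+8).$$
Otherwise, the second term of (6) gives
$$S(I)\le\sum_{\tau=0}^{T-1}f_{a_I}(\tau)\le\sum_{\tau=1}^Tf_{a_I}(\tau)+1 .$$

The chords $\sigma_i(a_I)$ and $\sigma_{I_i}$ round the same two positions down to $\Lambda_j$ and $\Lambda_{j-1}$. Their distance is at most $2m/Q$, so
$$\sum_{\tau=1}^Tf_{a_I}(\tau)\le\frac1m\sum_iS(I_i)+\frac{2mT}Q .$$

At level 0, $S(I)/T$ is at most the cost of the walk's step. Average the inequalities over each level, sum over the levels, and apply Lemma 5.5. This gives
$$\frac{S([0,m^D])}T\le\frac{\mathrm{OPT}}{m^D}+\frac{D\,m^{-5}(m^2+8)}T+\frac{4d\,m^{22}}T+\frac{2mD}Q .$$
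Since $D\le m^{25}$, $T=m^{24}$ and $Q=m^{28}$, each error term is $O(m^{-2})$.

The chord $\sigma^*=\sigma_{[0,m^D]}$ starts at 0. By monotonicity in the tier, $Y(\sigma^*,T)$ is at most the left side. ∎

### A.8 Proof of Proposition 6.1 (Estimation)

*Accuracy.* We use induction on the level. All returned tables lie in $[0,1]$, and the cases in Step 1 are immediate.

Fix a chord $\sigma$ and condition on the tables of Step 2. Put
$$F_i=\sum_a\widehat\mu_\tau(a)\,Y(\sigma_i(a),\tau),\qquad F=\frac1m\sum_iF_i=\sum_a\widehat\mu_\tau(a)f_a(\tau).$$
If $A=\mathrm{Estimate}(I_i,\tau,l)$, induction and Minkowski's inequality give
$$\Big\|\sum_a\widehat\mu_\tau(a)A(\sigma_i(a))-F_i\Big\|_q\le2^{-l}.$$
A sample with index $l$ in Step 3 therefore has norm at most $3\cdot2^{-l}$. The expectations of the sample means telescope, starting from the constant table 1 at $l=0$. Hence $|\mathbb E\widehat F-F|\le2^{-h'}$. By (3),
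$$\|\widehat F-F\|_q\le2^{-h'}+\sum_{l=1}^{h'}6\cdot2^{-l}\,8^{-(h'-l)/2}\le22\cdot2^{-h'}\le2^{-h}/4 .$$
This holds for every outcome of Step 2, so it also holds unconditionally.

Let $\xi$ be the largest error among the entries of Step 2 that are used for $\sigma$. Their endpoints lie in $\Lambda_j$, within $m^j$ of the start of $\sigma$. There are at most $Tm(2Q+1)^{2d}\le2^q$ such entries, so (2) gives $\|\xi\|_q\le2\cdot2^{-h-h_1}$.

Each estimated $\phi_a$ has error at most $2\xi$, and each estimated $\Delta_a$ has error at most $4\xi$. The true and estimated $\Delta_a$ are bounded by 2, so the error in $\Delta_a^2$ is at most $16\xi$. Every exponent in (1) thus has error at most $18\eta^2T\xi$.

Move the exponents linearly from their true values to their estimates, in a direction $u$. The derivative of the weighted mean of $f(\tau)$ is the covariance of $f(\tau)$ and $u$ under the current weights. Its magnitude is at most $\max_a|u_a|$. Consequently
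$$\Big|F-\sum_a\mu_\tau(a)f_a(\tau)\Big|\le18\eta^2T\xi .$$
The second term of (6) has error at most $\xi$. The error of a minimum is at most the larger error of its terms, and taking the positive part cannot increase it. By the choice of $h_1$,
$$\|\widehat Z(\sigma)-Z(\sigma,\tau)\|_q\le2^{-h}/4+36\eta^2T\,2^{-h-h_1}\le2^{-h}/2 .$$
Finally, (7) is a minimum over at most $(2Q+1)^{2d}$ chords. Applying (2) gives the bound $2^{-h}$.

*Number of calls.* Let $G=mT\,16^{h_1}=m^{O(1)}$ and $C_0=6\cdot16^7$. We claim that a call at level $j$ generates at most
$$(C_0q)^j\,G^\tau\,16^h$$
calls, itself included. The cases in Step 1 generate one call. Otherwise, write $R=(C_0q)^{j-1}G^\tau16^h$. By induction, Step 2 generates at most $R$ calls. Step 3 generates at most
$$(C_0q)^{j-1}G^\tau\sum_{l=1}^{h'}2q\,8^{h'-l}16^l\le4q\,16^7R .$$
The total is at most $1+R+4q\,16^7R\le C_0qR$, which proves the claim.

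For $h\le h_*$, the logarithm of this count is $O(D\log q+T\log m)$. Here
$$D=O\Big(\frac{\log n}{\log\log n}\Big),\qquad\log q=O(\log\log\log n),\qquad T\log m=O\big((\log n)^{24/25}\log\log n\big).$$
The count is therefore $\Phi(n)^{O(1)}$.

*Work.* An entry at level $i$ uses only child chords, or step costs, that start within $2m^i$ of its own start. The whole recursion thus stays in a cube of side $O(m^{j+1})$, and each call handles $m^{jd}m^{O(1)}$ chords. Enumerating all refinements, a call spends $e^{O(m^2)}$ operations per chord, and as many again for each of its direct subcalls. Since $e^{O(m^2)}\le\Phi(n)^{O(1)}$, the work bound follows. ∎

### A.9 Proof of Theorems 6.2 and 6.3 (Lattice Search and Randomized Optimality)

*Cost.* For an expanded chord $\sigma=(I;p,p')$, let $C(\sigma)$ be the total cost of its output steps and the jumps between them. Include also the jump from $p$ to the first step and the jump from the last step to $p'$. At level 0, $C(\sigma)=Y(\sigma,T)$. At level $j\ge1$, the triangle inequality gives
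$$C(\sigma)\le m^j\rho(\sigma,\tilde\sigma)+\sum_iC(\sigma_i(a))$$
for the selected pair $(\tilde\sigma,a)$.

By (7) and Lemma 5.4, some available pair has $\rho+f_a(T)\le Y(\sigma,T)$. Let $\xi_I$ be the largest error among the entries consulted in this selection. The selected pair then has $\rho+f_a(T)\le Y(\sigma,T)+2\xi_I$. It follows that
$$\frac{C(\sigma)}{m^j}-Y(\sigma,T)\le2\xi_I+\frac1m\sum_i\Big[\frac{C(\sigma_i(a))}{m^{j-1}}-Y(\sigma_i(a),T)\Big].\tag{9}$$

At most $m(4Q+1)^{2d}\le2^q$ entries are consulted, and they use fresh random choices. Conditionally on $\sigma$, Proposition 6.1 and (2) give $\mathbb E\xi_I\le2/Q$. The initial selection is treated in the same way, with the chord $\sigma^*$ of Theorem 5.6 among its options. Iterating (9) yields
$$c(w)/m^D\le Y(\sigma^*,T)+\zeta,\qquad\zeta\ge0,\qquad\mathbb E\zeta\le4(D+1)/Q=O(m^{-3}).$$
By Theorem 5.6,
$$\mathbb E\,(c(w)-\mathrm{OPT})_+=O(m^{D-2})=O(n/m).$$

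*Work.* Algorithm 2 expands $m^{D-j}$ chords at level $j$. Each expansion needs only entries that start within $2m^j$ of the start of the chord. By Proposition 6.1 and $d\ge1$, the total work, including the initial selection, is at most
$$\sum_{j=0}^Dm^{D-j}\,m^{jd}\,\Phi(n)^{O(1)}\le n^d\,\Phi(n)^{O(1)} .$$
This proves Theorem 6.2.

For Theorem 6.3, run Algorithm 2 on the lattice problem of Proposition 4.3 and convert its output. The work grows by a factor $e^{O(H)}\le\Phi(K)^{O(1)}$. Parts 2 and 3 of that proposition give
$$J(\pi)-J^*-LKE\le\Gamma H\big(c(w)-\mathrm{OPT}\big)+\Gamma n+H .$$
The positive part of the right side has expectation $O(K/m+K/H+H)=O(K/(\log K)^{1/25})$. ∎

### A.10 Proof of Corollary 6.4 (Alignment)

Let $H=\lceil\sqrt{\log K}\rceil$, $n=\lceil(d+1)K/H\rceil$ and $\Gamma=2d+2$. For $p\in\Lambda_0$, let $V_b(p)\in\mathbb Z^{d+1}$ be the point with first $d$ coordinates $\lfloor Hp\rfloor$ and coordinate sum $bH$.

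A step $(p,p')$ at time $b$ has the *corners* $V=V_b(p)$ and $V'=V_{b+1}(p')$. Call it *valid* if $V\le V'$ coordinatewise. In that case, let $S_b\le H$ be the best score of an alignment in the box $\prod_i(V_i,V_i']$. Dynamic programming finds it in $H^{O(1)}$ operations. Give a valid step the cost $(1-S_b/H)/\Gamma$, and any other step the cost 1.

An optimal alignment, of score $S^*$, lies on a monotone path of $nH$ unit moves from the origin. Cut this path every $H$ moves. Divide the first $d$ coordinates of the cut points by $H$ and round them up to $\Lambda_0$. Since $H\le Q$, this gives a walk whose corners are the cut points. At most one point of the alignment is lost per box, so
$$\Gamma H\cdot\mathrm{OPT}\le nH-S^*+n .$$

Conversely, take a broken walk $w$ with total jump length $u$ and with $o$ invalid steps. For each step in order, list its first corner, its best alignment if it is valid, and its second corner. Keep the alignment points that set a strict record in every coordinate of this list. They form an alignment.

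In a fixed coordinate, consider the running maximum minus the current value. This quantity starts at zero and is nonnegative. It falls by at least 1 at each alignment point that sets no record in that coordinate. It rises only at jumps and invalid steps, by at most the distance moved. Summing over the coordinates, at most $2d(Hu+n)+(2d+1)Ho$ points are discarded. Also,
$$\Gamma H\,c(w)=nH-\sum_{b\text{ valid}}S_b+(2d+1)Ho+\Gamma Hu .$$
The retained score is therefore at least
$$nH-\Gamma H\,c(w)-2dn\ \ge\ S^*-(2d+1)n-\Gamma H\big(c(w)-\mathrm{OPT}\big).$$
Theorem 6.2 completes the proof. ∎
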